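# The smoothed complexity of the radar method: From bisection to the golden section

Claude

*Autonomous unpublished manuscript*

**Abstract**

The radar method of Beltran-Royo is an exact line search for the lower envelope of finitely many lines. We determine its smoothed complexity, including the leading constant. An adversary chooses at most $N$ lines with coefficient vectors in the unit disc. Every slope and intercept then receives independent Gaussian noise of standard deviation $\sigma\le 1/4$, and the method starts at $0$. The largest possible expected number of iterations is $\min\{N,K\}+O(\log\log(1/\sigma))$, where $K$ solves an explicit equation. To leading order this is $\log_2(1/\sigma)$ when $\log_2(1/\sigma)\le N\le\sigma^{-O(1)}$. Its supremum over all $N$ is finite and has leading term $\log_\varphi(1/\sigma)$, where $\varphi$ is the golden ratio. Two further examples mark the limits of this result. For general bounded densities the count can grow like $\log_4N$. If only the intercepts are perturbed, it can be of order $1/(\sigma\log(1/\sigma))$.

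**Keywords:** Piecewise linear concave function, line search, radar method, smoothed analysis, lower bound, golden ratio.

## 1 Introduction

This paper asks how many iterations the radar method [Bel07] needs on random data. The method maximizes a one-dimensional piecewise linear concave (OPLC) function, given as a minimum of lines. It follows the line that is active at the current point until it meets a nonincreasing line, and then starts again from the new abscissa.

In [Bel07] the number of iterations is bounded by the number of break points. That paper also gives an argument for superlinear convergence and reports tests on random lines, and it concludes that the iteration count is independent of the number of break points. However, an order of convergence does not bound the length of a finite sequence. Moreover, the last five instances in its Table 4 take 3, 6, 9, 13 and 14 iterations as the number of lines goes from $10$ to $10^5$. This leaves open how far the break point bound can be improved for random lines.

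We answer the question in the smoothed model of Spielman and Teng [ST04]. Take at most $N$ arbitrary lines with coefficient vectors in the unit disc, and add Gaussian noise of standard deviation $\sigma\le1/4$ to every coefficient. Define $K>0$ by

$$\sigma^{1/K}+(\sigma/\Lambda)^{1/K}=1,\qquad \Lambda=\min\left\{1/\sigma,\ \sqrt{1+\ln N}\right\}.\tag{1}$$

We prove that the worst expected number of iterations, starting from $0$, is $\min\{N,K\}$ up to an additive $O(\log\log(1/\sigma))$. The value of $K$ lies between $\log_2(1/\sigma)$ and $\log_\varphi(1/\sigma)$, where $\varphi=(1+\sqrt5)/2$, and it reaches the second value for large $N$. These two values are the numbers of steps that bisection and the golden section method need to shrink a unit interval to length $\sigma$.

The closest earlier work concerns the Newton–Dinkelbach method [Din67], to which the radar method reduces when the only nonincreasing line is horizontal. Radzik's inequality for that method ([Rad98]; see also [DKNV20, Lemma 3.1]) is the source of our Lemma 1. Combined with a union bound over the lines, it leads to bounds of order $\log(N/\sigma)$. The work here consists in removing $N$, finding the exact constant and constructing matching examples. For root finding with slopes bounded away from zero and infinity, the deterministic minimax error is determined in [WCX27].

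The number of break points under Gaussian noise has been studied through convex hulls in the plane. It is at most of order $\sigma^{-1/2}$, up to factors logarithmic in $N$, and this order is attained [DGGT16, HLZ23]. We know of no earlier smoothed analysis of the radar method. Our lower bounds concern this method only, since an explicit list of lines can be handled in linear time by prune and search [Meg83].

Section 2 defines the model. Section 3 recalls the method and proves three deterministic lemmas. Section 4 contains the Gaussian upper and lower bounds. Section 5 treats two other kinds of random data, and Section 6 concludes.

## 2 Statement of the problem

Let $f(\alpha)=\min_{j\in J}r_j(\alpha)$, where $J$ is finite and $r_j(\alpha)=m_j\alpha+n_j$. We identify a line with its coefficient vector $(m_j,n_j)$. As in [Bel07], a line is *positive* if $m_j>0$ and *negative* if $m_j\le0$. It is *active* at $\alpha$ if $r_j(\alpha)=f(\alpha)$. We write $s(\alpha)$ for the lower envelope of the negative lines and $\alpha^*$ for the smallest maximizer of $f$.

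**Definition 1** If there is a negative line and all lines active at $0$ are positive, $I$ is the number of iterations of the radar method started at $0$. Otherwise $I=0$. When the maximizer lies to the left of $0$, the method is applied to $f(-\alpha)$. We therefore let $\bar I$ be the larger of the values of $I$ for $f(\alpha)$ and $f(-\alpha)$.

**Definition 2** A *$\sigma$-smoothed instance* consists of lines $r_j=\bar r_j+\sigma g_j$. The *centers* $\bar r_j=(\bar m_j,\bar n_j)$ are fixed and have Euclidean norm at most $1$. The $g_j$ are independent standard Gaussian vectors in $\mathbb R^2$. We denote by $T(N,\sigma)$ the supremum of $\mathbb E\bar I$ over such instances with at most $N$ lines.

We assume $N\ge2$ and $0<\sigma\le1/4$. Implied constants are absolute unless stated otherwise. We use the notation

$$S=\ln(1/\sigma),\qquad \nu(\alpha)=\sqrt{1+\alpha^2},\qquad z^+=\max\{z,0\}.$$

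The left side of (1) increases from $0$ to $2$ with $K$, so $K$ is well defined. The number $t=\sigma^{1/K}$ satisfies

$$t^K=\sigma,\qquad (1-t)^K=\sigma/\Lambda.\tag{2}$$

Since $1\le\Lambda\le1/\sigma$, we have $t^2\le1-t\le t$. Hence

$$1/2\le t\le1/\varphi,\qquad \log_2(1/\sigma)\le K\le\log_\varphi(1/\sigma)<3S.$$

Let $\psi$ be the standard normal density and $Q(z)=\int_z^\infty\psi$. For $z,u\ge0$ we will use the standard estimates

$$\psi(z)\le(1+z)Q(z),\qquad Q(z+u)\le e^{-zu}Q(z),\qquad \mathbb P(\|g_j\|>z)=e^{-z^2/2}.\tag{3}$$

## 3 The radar method

The method of [Bel07] can be written as follows.

**Radar method**

Step 1. Put $\alpha^0=0$ and $k=0$.

Step 2. Let $r^k$ be the steepest active line at $\alpha^k$. Let $\alpha^{k+1}$ solve $r^k(\alpha)=s(\alpha)$, and let $s^k$ be a negative line that attains $s(\alpha^{k+1})$.

Step 3. If $r^k(\alpha^{k+1})=f(\alpha^{k+1})$, stop. Otherwise increase $k$ by one and return to Step 2.

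If the test in Step 3 succeeds, both a positive and a negative line are active, so $\alpha^{k+1}=\alpha^*$. If it fails, then $f(\alpha^{k+1})<s(\alpha^{k+1})$ and only positive lines are active. Consequently $0=\alpha^0<\dots<\alpha^I=\alpha^*$ when $I\ge1$, and $f$ increases along the iterates.

For $k<I$, let $p_k$ be the slope of $r^k$ and put

$$d_k=\alpha^{k+1}-\alpha^k,\qquad h_k=p_kd_k=s(\alpha^{k+1})-f(\alpha^k).$$

All three numbers are positive. We also write $\nu_k=\nu(\alpha^k)$.

**Lemma 1 (Radzik's inequality)** *If $0\le k\le I-2$, then*

$$\frac{p_{k+1}}{p_k}+\frac{h_{k+1}}{h_k}\le1.$$

**Proof:** We have $r^{k+1}(\alpha^k)\ge r^k(\alpha^k)$, because $r^k$ is active at $\alpha^k$. We have $r^{k+1}(\alpha^{k+2})\le r^k(\alpha^{k+1})$, because $s$ is nonincreasing. Subtraction gives $p_{k+1}(d_k+d_{k+1})\le p_kd_k$. Now divide by $p_kd_k$. ■

The Gaussian estimates will control $\nu_kp_k$ and $h_{k-1}/\nu_k$, and $\nu_k$ may be large. The next lemma absorbs this factor by exchanging the roles of $p$ and $h$ at the longest step.

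**Lemma 2** *Let $1/2\le t<1$ and $H=-t\ln t-(1-t)\ln(1-t)$. For $1\le k\le I$,*

$$e^{(k-1)H}(\nu_kp_{k-1})^t(h_{k-1}/\nu_k)^{1-t}\le(p_0h_0)^{1-t}(p_0+kh_0)^{2t-1}.$$

**Proof:** If $x,y>0$ and $x+y\le1$, then $x^ty^{1-t}\le e^{-H}$. Let $d_l$ be the largest of $d_0,\dots,d_{k-1}$. Lemma 1 gives

$$h_l^tp_l^{1-t}\le e^{-lH}h_0^tp_0^{1-t},\qquad p_{k-1}^th_{k-1}^{1-t}\le e^{-(k-1-l)H}p_l^th_l^{1-t}.$$

Since $p_l^th_l^{1-t}=d_l^{1-2t}h_l^tp_l^{1-t}$, it follows that

$$e^{(k-1)H}p_{k-1}^th_{k-1}^{1-t}\le(p_0h_0)^{1-t}(h_0/d_l)^{2t-1}.$$

Multiply by $\nu_k^{2t-1}$. From $\nu_k\le1+kd_l$ and $d_l\ge d_0$ we get $\nu_kh_0/d_l\le p_0+kh_0$, which gives the claim. ■

**Lemma 3 (Deleting a line)** *For every instance and every $k\ge1$ there is a set $U$ of at most $2k$ indices with the following properties.*

*a) If $j\notin U$, the run without $r_j$ has at least $k$ iterations if and only if $I\ge k$. In that case the two runs have the same $\alpha^0,\dots,\alpha^k$ and $r^0,\dots,r^{k-1}$.*

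*b) If $I>k$, the index of $r^k$ is not in $U$.*

**Proof:** If $I=0$, let $U$ consist of a negative line active at $0$, or be empty if there is no negative line.

Otherwise put $l=\min\{k,I\}$, and let $U$ index the lines $r^i,s^i$ with $i<l$. By induction on $i<l$, deleting another line changes neither $r^i$ nor $\alpha^{i+1}$. When $i+1<l$, the stopping test still fails because $r^{i+1}$ is present. When $i+1=I$, it still succeeds because deletion cannot lower the envelope. This proves a).

For b), the line $r^k$ is positive, and Lemma 1 gives $p_k<p_i$ for all $i<k$. ■

## 4 Convergence issues

Equation (1) has a simple interpretation. The slope can fall by a factor of about $\sigma$ before it reaches the level of the noise. The envelope of many Gaussian lines fluctuates less than a single line, so $h_k$ can fall further, by a factor of about $\sigma/\Lambda$. By Lemma 1, the two ratios in each iteration add up to at most $1$. Once $\sqrt{\ln N}$ exceeds $1/\sigma$, the initial value $h_0$ shrinks as fast as the fluctuations, and additional lines no longer slow the method.

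### 4.1 Upper bound for the radar method

Throughout this subsection the instance is $\sigma$-smoothed and $0<\varepsilon<1$. On the event $I>k$, let $\bar r^k$ be the center of $r^k$ and put

$$Z_k=\frac{\bar r^k(\alpha^k)-f(\alpha^k)}{\sigma\nu_k}.$$

The proof of the next lemma uses a leave-one-out count, in the spirit of the sampling lemma of [GW01]. This count replaces the number of lines by $2k+1$.

**Lemma 4** *For $k\ge1$, each of the following events has probability at most $(2k+1)\varepsilon$:*

*a) $I>k$ and $\nu_kp_k\le\varepsilon\sigma$;*

*b) $I>k$ and $(1+Z_k^+)\,h_{k-1}/\nu_k\le\varepsilon\sigma$.*

**Proof:** For each $j$, run the method without $r_j$. If this run has at least $k$ iterations, let $x_j$ be its $k$th iterate, and let $v_j$ be the value at $x_j$ of the envelope without $r_j$. Let $B_j$ be the event that $x_j$ exists and $r_j(x_j)<v_j$. The pair $(x_j,v_j)$ is independent of $r_j$, so the equality $r_j(x_j)=v_j$ has probability zero.

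Take $U$ from Lemma 3. If $j\notin U$ and $B_j$ occurs, then $x_j=\alpha^k$ and $r_j$ is the only line active there. At most one such $j$ exists. Therefore

$$\sum_j\mathbb P(B_j)\le2k+1.\tag{4}$$

Conversely, suppose that $I>k$ and $r^k=r_j$. By Lemma 3, $x_j=\alpha^k$, and $B_j$ occurs almost surely. Moreover,

$$v_j-r_j(x_j)\le r^{k-1}(\alpha^k)-f(\alpha^k)\le h_{k-1}.\tag{5}$$

Now fix $j$ and condition on the other lines, assuming that $x=x_j$ exists. Write $\nu=\nu(x)$ and $g_j=(g',g'')$. The variables

$$Z=-(xg'+g'')/\nu,\qquad W=(g'-xg'')/\nu$$

are independent standard normals, and

$$r_j(x)=\bar r_j(x)-\sigma\nu Z,\qquad \nu m_j=\nu\bar m_j+\sigma(W-xZ).$$

The event $B_j$ is $\{Z>z\}$, where $z=(\bar r_j(x)-v_j)/(\sigma\nu)$.

In case a) with $r^k=r_j$, we have $0<\nu m_j\le\varepsilon\sigma$. Given $Z$, this confines $W$ to an interval of length $\varepsilon$.

In case b) with $r^k=r_j$, we have $Z_k=Z$. Then (5) gives $0<Z-z\le\varepsilon/(1+z^+)$. The density of $Z$ given $Z>z$ is at most $1+z^+$. This follows from (3) when $z\ge0$, and from $2\psi(0)<1$ when $z<0$.

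In both cases the event with $r^k=r_j$ has probability at most $\varepsilon\,\mathbb P(B_j)$. Sum over $j$ and apply (4). ■

**Lemma 5** *Let $\rho=\max\{1,-f(0)\}$. Outside an event of probability at most $4\varepsilon$, the condition $I\ge1$ implies*

$$p_0\le2/\varepsilon,\qquad \max_j\|g_j\|\le\sqrt{2\ln(N/\varepsilon)},\qquad \rho h_0\le120/\varepsilon^2.$$

**Proof:** The line active at $0$ is selected by the intercepts, which are independent of the slopes. Its slope therefore has expected absolute value at most $2$. By Markov's inequality, the first bound fails with probability at most $\varepsilon$. By (3), the same is true of the second.

For the third bound, note that $h_0\le s(0)-f(0)$. Let

$$A(y)=\sum_jQ\big((y+\bar n_j)/\sigma\big)$$

be the expected number of intercepts below $-y$. Choose $y_0$ with $A(y_0)=\varepsilon$. With probability at least $1-\varepsilon$ we have $f(0)>-y_0$. There are two cases.

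*First case: $y_0\le10/\varepsilon$.* Condition on the slopes, and consider the negative line of least index, if there is one. Its intercept exceeds $2/\varepsilon$ with probability at most $\varepsilon$. Outside the exceptional events, $\rho\le10/\varepsilon$ and $h_0\le12/\varepsilon$.

*Second case: $y_0>10/\varepsilon$.* Put $\Delta=10/(\varepsilon y_0)<1$. Since $y_0-\Delta+\bar n_j\ge y_0/2$, the second estimate in (3) gives

$$A(y_0-\Delta)\ge\varepsilon\exp\big(5/(\varepsilon\sigma^2)\big).$$

Independently of its intercept, each line is negative with probability at least $Q(1/\sigma)\ge e^{-3/\sigma^2}$. The expected number of negative lines with intercept below $-y_0+\Delta$ is thus at least $\varepsilon e^{2/\varepsilon}\ge1/\varepsilon$. By independence, the probability that there is none is at most $e^{-1/\varepsilon}\le\varepsilon$. Outside the exceptional events, $h_0\le\Delta$ and $\rho\le y_0$. Hence $\rho h_0\le10/\varepsilon$. ■

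**Proposition 1** *For every $\sigma$-smoothed instance with at most $N$ lines and every $k\ge1$,*

$$\mathbb P(\bar I>k)=O\big(k^2e^{-(k-K)/6}\big).$$

*Consequently $\mathbb E\bar I\le K+12\ln K+O(1)$.*

**Proof:** The tail bound is trivial for $k<K+1$, so assume $k\ge K+1$. Exclude the exceptional events of Lemmas 4 and 5, whose total probability is at most $(4k+6)\varepsilon$. Suppose that $I>k$.

We have $\bar r^k(\alpha^k)\le\nu_k$ and $f(\alpha^k)\ge f(0)\ge-\rho$, so $Z_k\le2\rho/\sigma$. Also $Z_k\le\max_j\|g_j\|$. Together these bounds give

$$1+Z_k^+\le3\rho\Lambda/\varepsilon.$$

Apply Lemma 2 with $t$ from (2), and recall that $p_{k-1}>p_k$. We obtain

$$
\begin{aligned}
e^{(k-1)H}\varepsilon\sigma&\le\big(p_0h_0(1+Z_k^+)\big)^{1-t}(p_0+kh_0)^{2t-1}\\
&\le(720\Lambda/\varepsilon^4)^{1-t}(122k/\varepsilon^2)^{2t-1}\\
&\le720\,k\,\Lambda^{1-t}/\varepsilon^2.
\end{aligned}
$$

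By (2), $e^{KH}=\Lambda^{1-t}/\sigma$. Also $H>1/2$ for $1/2\le t\le1/\varphi$. Therefore

$$\varepsilon^3\le720\,k\,e^{-(k-1-K)/2}.$$

This is false for $\varepsilon=10k^{1/3}e^{-(k-1-K)/6}$. For that value we conclude that $\mathbb P(I>k)\le(4k+6)\varepsilon$, an inequality that holds trivially if $\varepsilon\ge1$.

The reflected instance is also $\sigma$-smoothed, so the tail bound for $\bar I$ follows. Its sum over $k\ge K+12\ln K$ is $O(1)$. ■

### 4.2 Lower bound for the radar method

We first construct a polygon on which Lemma 1 is almost an equality, with enough slack to survive perturbations.

Let $1/2\le t\le1/\varphi$, let $k\ge0$ be an integer, and let $K\ge k+1$ be real. For the moment, $t$ and $K$ need not satisfy (2). Put

$$\theta=\frac{1-t}{t}\in[t,1],\qquad \zeta=\frac1{8K},\qquad \delta_j=\frac{\theta^j}{K},\qquad \beta_0=0,\qquad \beta_{j+1}=\beta_j+\delta_j.$$

For $0\le j\le k$, define

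$$q_j=\frac12\left(t\,\frac{1-2\zeta}{1-\zeta}\right)^j,\qquad \ell_j(\alpha)=q_j\big(\alpha-\beta_j-(1-\zeta)\delta_j\big),\qquad b_j=\beta_j+\zeta\delta_j.$$

Then $t^j/4\le q_j\le1/2$. The point $\gamma=\beta_{k+1}$ satisfies $\gamma-\beta_j\le\theta^j$, and in particular $\gamma\le1$. Finally, let

$$\ell_{k+1}(\alpha)=-\kappa(\alpha-\gamma),$$

where $0<\kappa\le1/2$ will be chosen later. All these lines have norm at most $1/\sqrt2$.

Since $1+\theta=1/t$, for $j<k$ we have

$$\ell_{j+1}(b_j)=-q_{j+1}(1-\zeta)\delta_j/t=-q_j(1-2\zeta)\delta_j=\ell_j(b_j).$$

The slopes decrease, the points $b_j$ increase, and $\ell_{k+1}\ge0$ to the left of $\gamma$. Hence

$$\min_i\ell_i=\ell_j<0\quad\text{on }[\beta_j,b_j],\qquad 0\le j\le k.\tag{6}$$

**Lemma 6** *Put $e_j=(1-t)^j/(1024K^3)$. Let $f$ be an OPLC function with a negative line. Suppose that, for $0\le j\le k$,*

$$|f-\ell_j|\le e_j\ \text{ on }[\beta_j,b_j],\qquad s(\beta_{j+1})\le e_j.$$

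*Then $\alpha^j\le\beta_j<\alpha^*$ for $0\le j\le k$. In particular, $I\ge k+1$.*

**Proof:** Note that $e_j\le\zeta^2q_j\delta_j/4$. The secant of $f$ over $[\beta_j,b_j]$ therefore has slope at least

$$q_j-\frac{2e_j}{\zeta\delta_j}\ge q_j(1-\zeta/2)>0.$$

This shows that $\beta_j<\alpha^*$.

We have $\alpha^0=\beta_0$. Suppose that $\alpha^j\le\beta_j$. The method has not stopped, and by concavity the slope of $r^j$ is at least that of the secant. Since $r^j\ge f$,

$$r^j(\beta_{j+1})\ge\ell_j(\beta_j)-e_j+q_j(1-\zeta/2)\delta_j=\frac{\zeta q_j\delta_j}{2}-e_j\ge e_j\ge s(\beta_{j+1}).$$

The function $r^j-s$ is strictly increasing, so $\alpha^{j+1}\le\beta_{j+1}$. ■

Each $\ell_j$ will be replaced by many noisy copies. It is classical that a large Gaussian sample has an almost circular convex hull (cf. [RS63]). We need the following quantitative form.

**Lemma 7** *Let $S$ be sufficiently large, let $S\le R\le e^S$, and put $M=\lceil e^{R^2/2}\rceil$. With probability at least $1-3e^{-S}$, independent standard Gaussian vectors $g_1,\dots,g_M$ in $\mathbb R^2$ satisfy*

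$$\Big|\max_i\langle g_i,u\rangle-R\Big|\le4S/R\quad\text{for all unit vectors }u.$$

**Proof:** By (3), all the norms are at most $R+S/R\le2R$, except with probability at most $2e^{-S}$.

Put $x=R-3S/R$. Again by (3),

$$MQ(x)\ge\frac{e^{3S-9/2}}{2\sqrt{2\pi}\,R}\ge e^S.$$

For fixed $u$, the maximum is thus below $x$ with probability at most $\exp(-e^S)$. Take at most $7R^2$ unit vectors such that every unit vector is within $R^{-2}$ of one of them. A union bound over these vectors gives failure probability at most $7e^{2S}\exp(-e^S)\le e^{-S}$. Passing to an arbitrary $u$ lowers the maximum by at most $2/R\le S/R$. ■

**Proposition 2** *Let $\sigma$ be smaller than a suitable absolute constant, let $K$ be given by (1), and put*

$$k=\min\{N-2,\ \lfloor K-30\ln S\rfloor\}.$$

*There is a $\sigma$-smoothed instance with at most $N$ lines for which $I\ge k+1$ with probability at least $1-9S\sigma$.*

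**Proof:** Use the polygon above with $t$ from (2), and put

$$\eta=\sigma S^6/\Lambda,\qquad \kappa=8\eta\Lambda=8\sigma S^6.$$

If $\Lambda\ge S^5$, take $R=\Lambda/S^4$ and $M=\lceil e^{R^2/2}\rceil$. Otherwise take $R=0$ and $M=1$.

Let $\tau(\alpha)=(\gamma\alpha+1)/\nu(\gamma)$ be the tangent to $\nu$ at $\gamma$. It has norm $1$, and $0\le\nu(\alpha)-\tau(\alpha)\le(\alpha-\gamma)^2$.

The instance consists of $k+2$ groups of $M$ lines. Every line in group $j$ has center

$$\ell_j+\sigma R\,\tau,\qquad 0\le j\le k+1.$$

These centers lie in the unit disc, because $\sigma R\le S^{-4}$. If $M=1$, there are at most $N$ lines. Otherwise $1+\ln N\ge S^{10}$ and $R^2\le(1+\ln N)/S^8$, so both $M$ and $k+2$ are at most $\sqrt N$.

Let $F_j$ be the lower envelope of group $j$. Apply Lemma 7 if $R>0$, and the bound $\mathbb P(\|g\|>S)\le e^{-S}$ if $R=0$. With probability at least $1-3(k+2)\sigma\ge1-9S\sigma$, all groups satisfy

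$$|F_j-\ell_j+\sigma R(\nu-\tau)|\le\eta\nu.$$

On this event,

$$|F_j(\alpha)-\ell_j(\alpha)|\le3\eta+\sigma R(\alpha-\gamma)^2,\qquad -1\le\alpha\le2.\tag{7}$$

We now compare these errors with $e_j$, for $j\le k$. By (2),

$$\sigma\Lambda=(t/\theta)^K\le(t/\theta)^j.$$

The choice of $k$ gives $(1-t)^{K-j}\le t^{K-j}\le S^{-14}$. It follows that

$$\sigma R\theta^{2j}\le S^{-4}(1-t)^j,\qquad \eta\le S^{-8}(1-t)^j,\qquad \kappa\theta^j\le8S^{-8}(1-t)^j.\tag{8}$$

By (6), (7) and (8), we have $|f-\ell_j|\le2S^{-4}(1-t)^j$ on $[\beta_j,b_j]$. Since $K<3S$, this is at most $e_j$ for large $S$.

It remains to find a low negative line. Let $r$ be a line of group $k+1$ that attains $F_{k+1}(\gamma)$, and let $m$ be its slope. The error in (7) is at most $3\eta$ at $\gamma$ and at most $4\eta$ at $\gamma\pm1/\Lambda$. Since $r\ge F_{k+1}$, with equality at $\gamma$, we get

$$\pm m/\Lambda\ge\mp\kappa/\Lambda-7\eta.$$

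Thus $|m+\kappa|\le7\eta\Lambda<\kappa$, and $r$ is negative. By (8),

$$s(\beta_{j+1})\le r(\beta_{j+1})\le3\eta+2\kappa\theta^j\le19S^{-8}(1-t)^j\le e_j.$$

Both hypotheses of Lemma 6 hold. ■

**Theorem 1** *For all $N\ge2$ and $0<\sigma\le1/4$, with $K$ defined by (1),*

$$T(N,\sigma)=\min\{N,K\}+O(\log\log(1/\sigma)).$$

*In particular:*

*a) If $c$ is fixed and $\log_2(1/\sigma)\le N\le\sigma^{-c}$, then*

$$T(N,\sigma)=\log_2(1/\sigma)+O_c(\log\log(1/\sigma)).$$

*b) If $N\ge\exp(\sigma^{-2})$, then*

$$T(N,\sigma)=\log_\varphi(1/\sigma)+O(\log\log(1/\sigma)).$$

*The formula in b) also holds for $\sup_NT(N,\sigma)$.*

**Proof:** The lines $r^k$ are distinct and positive, so $\bar I\le N-1$. Together with Proposition 1, this gives the upper bound. Proposition 2 gives the lower bound for small $\sigma$. For the remaining values of $\sigma$, the number $K$ is bounded and the error term absorbs it.

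By (2), $\sigma^2/\Lambda=(t(1-t))^K\le4^{-K}$. Hence

$$0\le K-\log_2(1/\sigma)\le\log_4\Lambda,$$

which proves a). In b) we have $\Lambda=1/\sigma$, so $t+t^2=1$ and $t=1/\varphi$. The last assertion follows because $T$ is nondecreasing in $N$. ■

**Remark 1** a) For fixed $N$ and $\sigma\to0$, Proposition 2 gives $N-1$ iterations with probability tending to $1$. Thus the break point bound of [Bel07] remains tight under sufficiently small noise.

b) On the event used in Proposition 2, Lemma 6 gives $\alpha^*-\alpha^j\ge\delta_j\ge\varphi^{-j}/K$ for $j<k$. The error therefore decreases at most geometrically throughout these iterations.

## 5 Other random instances

### 5.1 Instances with bounded densities

A bound that is uniform in $N$ cannot be deduced from a bound on the densities alone.

**Theorem 2** *Let $N\ge2$, $D\ge1$ and $ND\ge4$. Let $T'(N,D)$ be the supremum of $\mathbb E\bar I$ over $N$ independent lines whose coefficient vectors lie in $[-1,1]^2$ and have densities at most $D$. Then*

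$$\min\{N,\log_4(ND)\}-O(\log\log(ND))\le T'(N,D)\le\min\{N,\log_4(ND)\}+O(1).$$

**Proof:** *Upper bound.* Suppose that $I>k\ge1$ and $r^k=r_j$. By Lemma 3, the other lines determine $r^{k-1}$, $\alpha^{k-1}$ and $\alpha^k$. The line $r_j$ satisfies

$$0<m_j<p_{k-1},\qquad r_j(\alpha^{k-1})\ge r^{k-1}(\alpha^{k-1}),\qquad r_j(\alpha^k)\le r^{k-1}(\alpha^k).$$

For a given slope, its intercept lies in an interval of length $(p_{k-1}-m_j)d_{k-1}$. So $r_j$ lies in a triangle of area $p_{k-1}h_{k-1}/2$ that depends only on the other lines.

Since $p_0\le1$ and $h_0\le2$, Lemma 1 bounds this area by $4^{1-k}$. Summing over $j$ and over both directions gives $\mathbb P(\bar I>k)\le2ND\,4^{1-k}$. Together with $\bar I<N$, this proves the upper bound.

*Lower bound.* We may assume that $ND$ is large. Use the polygon of Section 4.2 with

$$t=\tfrac12,\quad K=\log_4(ND),\quad k=\min\{N-2,\lfloor K-10\ln K\rfloor\},\quad \eta=K2^{-K},\quad \kappa=2\eta.$$

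Divide the lines into $k+2$ nonempty groups, each of size at least $N/(2K)$. With probability $\min\{1,D\eta^2\}$, a line of group $j$ is drawn uniformly from the disc of radius $\eta$ about $\ell_j$. Otherwise it is drawn uniformly from

$$\{(m,n)\in[-1,1]^2:\ n>0,\ m+n>0\}.$$

This set has area $3/2$, and its lines take positive values on $[0,1]$. The resulting density is at most $D/\pi+2/3\le D$.

Since $D\eta^2=K^2/N$, every group has a line in its disc, except with probability at most $Ke^{-K/2}$. In that case (6) gives $|f-\ell_j|\le2\eta$ on $[\beta_j,b_j]$. A line in the last disc is negative and is at most $4\eta$ on $[0,1]$. For large $K$ we have $4\eta\le e_k$, so Lemma 6 gives $I\ge k+1$. ■

### 5.2 Instances with exact slopes

The logarithmic dependence on $1/\sigma$ requires noise in the slopes.

**Proposition 3** *Put $k=\lfloor1/(\sigma S)\rfloor$. There are $k+1$ lines in the unit disc with the following property. If only their intercepts receive independent Gaussian noise of standard deviation $\sigma$, then $I=k$ with probability tending to $1$ as $\sigma\to0$.*

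**Proof:** Take $\bar n_j=j/(2k)$ for $0\le j\le k$. Take $m_j=(8k)^{-j}/2$ for $j<k$, and $m_k=0$. Except with probability at most $2(k+1)e^{-S^2/128}$, every perturbation has absolute value at most $1/(8k)$. Then $n_{j+1}-n_j\ge1/(4k)$ and $n_k-n_0\le1$. In particular, $r^0=r_0$.

Suppose that $r^i=r_i$ for $i\le j$, where $j\le k-2$. Then $\alpha^{j+1}=(n_k-n_j)/m_j\le1/m_j$. At this point, the lines of index at most $j$ have values at least $n_k$. The lines of index at least $j+2$ have values at least $n_{j+2}$. On the other hand,

$$r_{j+1}(\alpha^{j+1})\le n_{j+1}+\frac1{8k}<n_{j+2}\le n_k.$$

So the method continues with $r^{j+1}=r_{j+1}$, and it visits all $k$ positive lines. ■

## 6 Conclusions

We have determined how far the break point bound for the radar method can be improved under Gaussian perturbations. With centers in the unit disc and starting point $0$, the expected number of iterations has a bound that does not involve the number of lines. The best such bound has leading term $\log_\varphi(1/\sigma)\approx1.44\log_2(1/\sigma)$. Approaching it requires a very large number of lines. For $\log_2(1/\sigma)\le N\le\sigma^{-O(1)}$, the leading term is $\log_2(1/\sigma)$.

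This gives a precise setting in which the insensitivity to problem size reported in [Bel07] holds. That insensitivity fails for general bounded densities, and the logarithmic dependence on $1/\sigma$ fails when the slopes are exact. We have not optimized the constants in the error terms, and we leave open the exact second-order term in Theorem 1.

## References

[Bel07] C. Beltran-Royo. The radar method: An effective line search for piecewise linear concave functions. Manuscript, April 17, 2007.

[DGGT16] O. Devillers, M. Glisse, X. Goaoc, and R. Thomasse. Smoothed complexity of convex hulls by witnesses and collectors. *Journal of Computational Geometry*, 7(2):101–144, 2016.

[Din67] W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 13:492–498, 1967.

[DKNV20] D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634.

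[GW01] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25:569–590, 2001.

[HLZ23] S. Huiberts, Y. T. Lee, and X. Zhang. Upper and lower bounds on the smoothed complexity of the simplex method. In *Proceedings of the 55th ACM Symposium on Theory of Computing*, 2023.

[Meg83] N. Megiddo. Linear-time algorithms for linear programming in $\mathbb R^3$ and related problems. *SIAM Journal on Computing*, 12:759–776, 1983.

[Rad98] T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, volume 1. Kluwer, 1998.

[RS63] A. Rényi and R. Sulanke. Über die konvexe Hülle von $n$ zufällig gewählten Punkten. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 2:75–84, 1963.

[ST04] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.

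[WCX27] J. Wang, H. Chen, and Y. Xia. Minimax-optimal root finding for monotone concave functions. arXiv:2612.46638.
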